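# A Generalization Bound for Feature Scaling without a Union Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the generalization error bound of Peleg and Meir for linear classifiers with scaled features. The bound holds for all values of the scaling variables at once, a property usually obtained from an infinite grid and a union bound. We show that no grid is needed. Up to a factor and an additive constant, the hinge loss of every linear classifier at every margin belongs to one fixed bounded class, so a single Rademacher estimate suffices. This yields the theorem with its original constants. It also shows that three terms of the bound can be deleted, and that the margin may be chosen after the data are seen.

**Keywords:** Feature Scaling, Generalization Error Bounds, Hinge Loss, Homogeneity, Rademacher Complexity.

## 1. Introduction

This paper concerns linear classifiers learned from labeled examples $(x^{(i)},y^{(i)})\in\mathbb R^d\times\{-1,1\}$, $i=1,\dots,n$. In feature scaling, the $j$th feature is multiplied by a variable $\sigma_j\ge0$, so that the classifier is the sign of $f(x)=w^T\Sigma x+b$ with $\Sigma=\mathbf{diag}(\sigma)$. Since $\sigma$ is fitted to the data, a useful bound on the generalization error must hold for all $\sigma$ simultaneously.

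Such a bound is the main theorem of (Peleg and Meir, 2005, Theorem 9), and is the basis of their feature selection algorithm; see also (Peleg and Meir, 2004). The obstacle is that $\sigma$ is unbounded, while the usual concentration inequalities apply to bounded classes. The customary remedy is to exhaust the parameter space by bounded sets, prove a bound on each, and share the failure probability among them (Koltchinskii and Panchenko, 2002), (Meir and Zhang, 2003), (Shalev-Shwartz and Ben-David, 2014, Chapter 26). Peleg and Meir do this with a $d$-dimensional grid of boxes.

We avoid this construction by normalizing the classifier. Dividing $f$ by its size merely moves the corner of the hinge loss, and the position of the corner can be treated as one more linear parameter, ranging over $[0,1]$. One bounded class therefore accounts for all classifiers and all margins. The resulting inequality is stronger than that of Peleg and Meir, which follows by comparing the right-hand sides.

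The proof consists of Appendix A and the comparison in Section 4. The only result quoted without proof is McDiarmid's inequality.

## 2. Probabilistic background and notation

The Euclidean norm is written $\|\cdot\|$, and $(t)_+=\max(t,0)$. Throughout, $r>0$ and $\delta\in(0,1)$ are fixed. The examples are drawn independently from a distribution $P$ on $\mathcal X\times\{-1,1\}$, where $\mathcal X\subseteq\mathbb R^d$ and $\|x\|\le r$ on $\mathcal X$. The average over the sample is $\hat{\mathbf E}_n$. The signs $\epsilon_1,\dots,\epsilon_n$ are uniform on $\{-1,1\}$, and are independent of each other and of the sample.

### 2.1 Definitions

**Definition 1 (Gap)** *For a bounded measurable function $h(x,y)$, let $\Delta(h)=\mathbf Eh-\hat{\mathbf E}_nh$.*

The gap is linear in $h$ and vanishes on constants.

**Definition 2 (Hinge loss)** *For $\gamma>0$, let $\phi_\gamma(t)=(1-t/\gamma)_+$.*

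This is the margin cost function of Peleg and Meir. It is nonnegative, and is at least $1$ for $t\le0$. Hence $P(yf(x)\le0)\le\mathbf E\phi_\gamma(yf(x))$.

**Definition 3 (Size)** *The size of an affine function $f(x)=u^Tx+b$ is $\rho(f)=r\|u\|+|b|$.*

By the Cauchy–Schwarz inequality, $|f|\le\rho(f)$ on $\mathcal X$.

### 2.2 Standard inequalities

**Theorem 4 (McDiarmid, 1989)** *Let $Z$ be a function of $n$ independent random variables which changes by at most $c$ when any one of them is changed. Then $\Pr(Z>\mathbf EZ+t)\le\exp(-2t^2/(nc^2))$ for all $t>0$.*

The next two lemmas are textbook facts (Shalev-Shwartz and Ben-David, 2014, Chapter 26). Their usual proofs are recalled in Appendix B.

**Lemma 5 (Symmetrization)** *Let $\mathcal H$ be a class of functions with values in $[0,2]$. With probability at least $1-\delta$,*

$$\sup_{h\in\mathcal H}\Delta(h)\le\frac2n\,\mathbf E\sup_{h\in\mathcal H}\sum_{i=1}^n\epsilon_ih(x^{(i)},y^{(i)})+\sqrt{\frac{2\ln(1/\delta)}n}.$$

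We apply this only to a class which depends continuously on a parameter in a compact subset of $\mathbb R^{d+2}$, so all suprema are measurable.

**Lemma 6 (Contraction)** *For every nonempty bounded set $T\subset\mathbb R^n$,*

$$\mathbf E\sup_{t\in T}\sum_{i=1}^n\epsilon_i(t_i)_+\le\mathbf E\sup_{t\in T}\sum_{i=1}^n\epsilon_it_i .$$

## 3. The error bounds

We first state a bound in which neither the classifier nor the margin is constrained.

**Theorem 7 (Homogeneous bound)** *With probability at least $1-\delta$, every affine function $f$ and every $\gamma>0$ satisfy*

$$\mathbf E\phi_\gamma(yf(x))\le\hat{\mathbf E}_n\phi_\gamma(yf(x))+\frac{\rho(f)}{\gamma\sqrt n}\left(4+\sqrt{2\ln\frac1\delta}\right).\tag{1}$$

Theorem 7 is proved in Appendix A. To state the feature scaling bound, one more piece of notation is required.

**Definition 8 (Class moments)** *Let $n_\pm$ be the number of examples with label $\pm1$, and let $v_j^\pm$ be the average of $(x_j^{(i)})^2$ over those examples. An empty average is taken to be zero.*

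**Theorem 9 (Peleg and Meir, 2005)** *Fix $B,\gamma,\sigma_0>0$. For $\sigma\in[0,\infty)^d$ put $\grave\sigma_j=2\max(\sigma_j,\sigma_0)$, $K(\sigma)=(B\|\grave\sigma\|+1)r$ and*

$$\Lambda(\sigma,\gamma,\delta)=\frac{2r}\gamma+K(\sigma)\sqrt{2\sum_{j=1}^d\ln\log_2\frac{\grave\sigma_j}{\sigma_0}}+K(\sigma)\left(\frac2\gamma+1\right)\sqrt{2\ln\frac2\delta}.$$

*With probability at least $1-\delta$, every $f(x)=w^T\Sigma x+b$ with $\|w\|\le B$, $|b|\le r$ and $\sigma\in[0,\infty)^d$ satisfies*

$$P(yf(x)\le0)\le\hat{\mathbf E}_n\phi_\gamma(yf(x))+\frac{2B}\gamma\left(\frac{\sqrt{n_+}}n\sqrt{\sum_{j=1}^dv_j^+\grave\sigma_j^2}+\frac{\sqrt{n_-}}n\sqrt{\sum_{j=1}^dv_j^-\grave\sigma_j^2}\right)+\frac{\Lambda(\sigma,\gamma,\delta)}{\sqrt n}.\tag{2}$$

## 4. Derivation of the feature scaling bound

No further probability is involved: we show that (2) holds for every sample on which (1) holds.

**Proof of Theorem 9.** Write $K=K(\sigma)$ and $s=\sqrt{2\ln(1/\delta)}$. Since $\|\Sigma w\|\le B\max_j\sigma_j\le B\|\grave\sigma\|/2$ and $|b|\le r$, we have $\rho(f)\le(K+r)/2\le K$. Therefore

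$$\rho(f)(4+s)\le2r+K(2+s)\le2r+2K\sqrt{2\ln\frac2\delta}.$$

The last step holds because $2\ln(2/\delta)=s^2+2\ln2$ and

$$4(s^2+2\ln2)-(2+s)^2=3\left(s-\tfrac23\right)^2+8\left(\ln2-\tfrac23\right)>0.$$

Thus (1) gives

$$P(yf(x)\le0)\le\hat{\mathbf E}_n\phi_\gamma(yf(x))+\frac1{\sqrt n}\left(\frac{2r}\gamma+\frac{2K(\sigma)}\gamma\sqrt{2\ln\frac2\delta}\right).\tag{3}$$

Every term on the right of (3) occurs in (2). The other terms of (2) are nonnegative; for the iterated logarithms this follows from $\grave\sigma_j\ge2\sigma_0$. $\square$

**Remark 10** *Inequality (3) is (2) with three terms deleted: the class moment term, the iterated logarithm term, and $K(\sigma)\sqrt{2\ln(2/\delta)/n}$. Moreover, the event in Theorem 7 does not depend on $B$, $\gamma$ or $\sigma_0$, so all three may be chosen from the data.*

**Remark 11** *The class moment term was never of larger order than the remainder in (2). Indeed, $\sum_jv_j^\pm\le r^2$ and $\sqrt{n_+}+\sqrt{n_-}\le\sqrt{2n}$, so this term is at most $2\sqrt2K(\sigma)/(\gamma\sqrt n)$. Its removal from the bound says nothing against its practical value as a regularizer.*

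## 5. Relation to earlier proofs

The argument of (Peleg and Meir, 2005, Appendix A) begins by confining $\sigma$ to a box. It applies a Rademacher bound there, splits the empirical complexity according to the labels, and uses a second concentration step to compare the empirical and expected complexities. It then enumerates a $d$-dimensional grid of boxes, takes a weighted union bound, and rounds $\sigma$ up to the grid. Of these steps we retain only the Rademacher bound, applied to a single class.

The grid also causes two difficulties in that argument. First, it calls for distinct indices $\zeta(i_1,\dots,i_d)\le\prod_ji_j$. These do not exist for $d\ge2$, since at least three grid points have product at most $2$. Product weights would repair this, at some cost in the constants. Second, the computation ends with $\ln(4/\delta)$ in place of $\ln(2/\delta)$, and with a factor $2/\gamma+1$ on the iterated logarithm term. Section 4 establishes (2) as it was stated.

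One could shorten the grid argument by taking a one-dimensional union bound over $\|\Sigma w\|$, as in the textbook treatment of support vector machines (Shalev-Shwartz and Ben-David, 2014, Chapter 26). That route uses Lemmas 5 and 6 as we do. In addition it needs a sequence of classes, an allocation of failure probabilities and a rounding step, and it produces an iterated logarithm which must then be compared with $\Lambda$. Here all of this is replaced by the identity (4) of Appendix A.

The ingredients of our proof are known. The Rademacher method is that of (Koltchinskii and Panchenko, 2002) and (Bartlett and Mendelson, 2002). The contraction principle is due to (Ledoux and Talagrand, 1991), and the form without absolute values appears in (Meir and Zhang, 2003). Normalizing rectified linear units by homogeneity, and bounding their complexity by contraction, is familiar from neural networks (Bach, 2017). The expected hinge loss, viewed as a homogeneous function of threshold and weights together, is the support function of the lift zonoid (Koshevoy and Mosler, 1998).

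The closest relatives of Theorem 7 concern the max-sliced Wasserstein distance, which was used to bound the error of linear predictors in (Montiel Olea et al., 2022). The dimension-free estimate of (Boedihardjo, 2024, Theorem 1.1), combined with McDiarmid's inequality, gives a bound of the form (1) for all Lipschitz losses at once. Its proof uses the majorizing measure theorem and leaves the constant unspecified, so it does not yield (2). Our contribution is the observation that normalization handles the hinge loss directly, with a constant small enough to give Theorem 9.

## 6. Summary and future work

The feature scaling bound of Peleg and Meir was derived from one identity and one Rademacher estimate, without discretizing any parameter. The proof gives a smaller bound, which is also uniform in the margin.

Since the class moments can be removed from (2), a sharper theoretical case for penalizing them would require a remainder much smaller than $K(\sigma)/(\gamma\sqrt n)$. It would be interesting to know whether such a bound can also be proved without a grid.

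## Appendix A. Proof of Theorem 7

Consider the class

$$\mathcal H=\left\{(x,y)\mapsto(a-yg(x))_+\ :\ 0\le a\le1,\ g\text{ affine},\ \rho(g)\le1\right\}.$$

Its members take values in $[0,2]$, because $|g|\le1$ on $\mathcal X$.

We first reduce every hinge loss to this class. Let $f$ be affine, let $\gamma>0$, and write $\rho=\rho(f)$. If $\rho=0$, the loss is constant and (1) is trivial. Otherwise put $g=f/\rho$ and $a=\min(\gamma/\rho,1)$. Then

$$\gamma\,\phi_\gamma(yf(x))=\rho\,(a-yg(x))_++(\gamma-\rho)_+ .\tag{4}$$

Indeed, if $\gamma\le\rho$, both sides equal $(\gamma-yf(x))_+$. If $\gamma>\rho$, both sides equal $\gamma-yf(x)$, since $|f(x)|\le\rho$. As $\Delta$ is linear and vanishes on constants, (4) shows that for every sample

$$\Delta\big(\phi_\gamma(yf(x))\big)\le\frac{\rho(f)}\gamma\,\sup_{h\in\mathcal H}\Delta(h).\tag{5}$$

It remains to bound the supremum, which depends on neither $f$ nor $\gamma$. Set $z_i=y^{(i)}(x^{(i)}/r,\,1)\in\mathbb R^{d+1}$, so that $\|z_i\|^2\le2$. If $g(x)=u^Tx+b$ has $\rho(g)\le1$, then $y^{(i)}g(x^{(i)})=\theta^Tz_i$, where $\theta=(ru,b)$ satisfies $\|\theta\|\le1$. Conditionally on the sample, Lemma 6 gives

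$$\begin{aligned}
\mathbf E_\epsilon\sup_{h\in\mathcal H}\sum_{i=1}^n\epsilon_ih(x^{(i)},y^{(i)})
&\le\mathbf E_\epsilon\sup_{0\le a\le1,\ \|\theta\|\le1}\ \sum_{i=1}^n\epsilon_i(a-\theta^Tz_i)\\
&=\mathbf E_\epsilon\Big(\sum_{i=1}^n\epsilon_i\Big)_++\mathbf E_\epsilon\Big\|\sum_{i=1}^n\epsilon_iz_i\Big\|\\
&\le\tfrac12\sqrt n+\sqrt{2n}\ \le\ 2\sqrt n .
\end{aligned}$$

The last line uses $\mathbf E_\epsilon(\sum_i\epsilon_i)_+=\frac12\mathbf E_\epsilon|\sum_i\epsilon_i|$, which holds by symmetry, and then Jensen's inequality with the second moments

$$\mathbf E_\epsilon\Big(\sum_i\epsilon_i\Big)^2=n,\qquad\mathbf E_\epsilon\Big\|\sum_i\epsilon_iz_i\Big\|^2=\sum_i\|z_i\|^2\le2n.$$

By Lemma 5, with probability at least $1-\delta$,

$$\sup_{h\in\mathcal H}\Delta(h)\le\frac{4+\sqrt{2\ln(1/\delta)}}{\sqrt n}.$$

On this event, (5) gives (1) for all $f$ and all $\gamma$. $\square$

## Appendix B. Proofs of the standard lemmas

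**Proof of Lemma 5.** Let $Z=\sup_h\Delta(h)$. Changing one example changes $Z$ by at most $2/n$. By Theorem 4, $Z\le\mathbf EZ+\sqrt{2\ln(1/\delta)/n}$ with probability at least $1-\delta$.

Let $h_i$ and $h_i'$ be the values of $h$ at the $i$th example of the sample and of an independent copy of the sample. Then

$$n\,\mathbf EZ\le\mathbf E\sup_h\sum_i(h_i'-h_i)=\mathbf E\sup_h\sum_i\epsilon_i(h_i'-h_i)\le2\,\mathbf E\sup_h\sum_i\epsilon_ih_i .$$

The first step is Jensen's inequality. The second holds because exchanging an example with its copy preserves the joint distribution. The third splits the supremum in two and uses the symmetry of the signs. $\square$

**Proof of Lemma 6.** For any bounded function $A$ on $T$ and any index $i$,

$$\begin{aligned}
2\,\mathbf E_{\epsilon_i}\sup_t\,[A(t)+\epsilon_i(t_i)_+]
&=\sup_{t,t'}\,[A(t)+A(t')+(t_i)_+-(t_i')_+]\\
&\le\sup_{t,t'}\,[A(t)+A(t')+|t_i-t_i'|]\\
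&=\sup_{t,t'}\,[A(t)+A(t')+t_i-t_i']\\
&=2\,\mathbf E_{\epsilon_i}\sup_t\,[A(t)+\epsilon_it_i].
\end{aligned}$$

The absolute value can be dropped because $t$ and $t'$ may be interchanged. Apply this for $i=1,\dots,n$ in turn, conditioning on the other signs and taking $A$ to be the sum of the other $n-1$ terms. $\square$
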